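\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{[}{]}{,}{a}{}{;}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\hm}{\widehat{m}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
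\DeclareMathOperator{\Ent}{Ent}
\allowdisplaybreaks

\title{Aggregating Convex Penalties Into a Single Convex Penalty Under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A structured regression problem comes with many candidate penalties, and many ways of weighting each. Two-stage methods such as the Adaptive and Co-adaptive Lasso let the data choose, and so leave the class of convex penalised estimators. We bound what this can gain. Fix any design, Gaussian noise of known variance $\sigma^2$, and any countable family of convex penalties with prior probabilities $\pi_m$. We show that there is one convex penalty whose prediction risk, at every signal, is at most four times the minimum over $m$ of the risk of the $m$th penalty plus $\sigma^2\log(1/\pi_m)$. The competitors may even be arbitrary $1$-Lipschitz estimators. The logarithmic term cannot be dropped, and the Lipschitz constant cannot be raised. A noise-free version of the theorem applies to curved models. It gives convex penalties that recover any given sparse low-rank matrix, or tensor of low Tucker rank, from as few Gaussian measurements as the known bounds for non-convex programmes, up to a constant for matrices and a logarithm of the ambient dimension for tensors. These are existence results, and we give no efficient algorithm for evaluating the penalties.
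\end{abstract}

\section{Introduction}

Suppose that we observe
\[
Y = X\beta + \sigma g,
\]
where $X\in\R^{n\times p}$ is a known design and $g$ is a standard Gaussian vector. Beliefs about the structure of $\beta$ are commonly expressed by a convex penalty $P$, through the estimator
\begin{equation}\label{eq:pls}
\hbeta \in \arg\min_b \tfrac12\norm{Y-Xb}^2 + P(b).
\end{equation}
The Lasso \citep{tib} does this for sparsity, and the Group Lasso \citep{yuan} for variables that enter the model together.

Difficulties begin when several structures are plausible, or hold at once. Sparsity within groups led to a sum of two penalties \citep{friedman}, and overlapping groups to a latent decomposition \citep{jacob}. Each variant brings tuning parameters, possibly one for every group \citep{ignatiadis}, and the right values depend on the unknown signal. Nor is adding penalties a general remedy. For a matrix that is both sparse and of low rank, \citet{oymak} showed that combining the usual norms needs, in order, as many measurements as the better norm needs alone. \citet{mu} found the same for tensors.

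The alternative is to give up on a fixed penalty. The Adaptive Lasso \citep{zou} computes weights from an initial estimate. The Co-adaptive Lasso of \citet{fang} pools that estimate within groups, so as to handle within-group sparsity and overlaps without a multidimensional grid search. Under conditions on the design and the signal strength, its error bounds improve on those of the Lasso and the Group Lasso. This raises a question. Does reweighting win because the particular convex penalties it is compared with are poor, or does it do something that no convex penalty can?

We answer this up to a constant factor and a code length. For Gaussian noise of known variance, we prove that convex penalised estimation is closed under model selection: any countable family of penalties can be replaced by a single one, whose risk at every signal is at most four times that of any member plus the cost of naming the member. The same holds, with larger constants, against any data-driven choice among the members. We also show that the cost of naming is unavoidable for convex penalties in an example where a two-stage rule does not pay it.

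The theorem uses only one property of the competitors, that their fitted values are $1$-Lipschitz in the data. It therefore characterises the risks that convex penalisation can attain: up to a factor of four, they are those of $1$-Lipschitz estimators. For any larger Lipschitz constant this is false.

The closest precedent that we know is SLOPE \citep{bogdan}, a single penalty that attains the rate of the best-tuned Lasso at every sparsity level under a restricted eigenvalue condition \citep{blt}. Aggregation methods \citep{leung,dalalyan} and selection by unbiased risk estimates \citep{bz} compete with general families, but their outputs are not in general of the form \eqref{eq:pls}. \citet{traonmilin} ask for the best convex regulariser of a given model, and answer for sparse vectors and low-rank matrices under criteria based on restricted isometry. We know of no earlier result that merges arbitrary convex penalties.

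Our proof takes the noise estimate to be the optimal transport map from the marginal law of the data, under a prior, to the Gaussian law. The contraction theorem of \citet{caffarelli} makes this a convex penalised estimator. We compare it with a competitor by interpolating the two maps, in the manner of \citet{mccann}, and computing the entropy of the result, as in transport proofs of Gaussian inequalities \citep{talagrand,cordero}. The new step is to make this comparison free of the dimension and valid for competitors that are not gradients. The argument ends with a minimax theorem, and does not yield a practical algorithm.

Section~\ref{sec:notation} fixes notation and states the results that we quote. Section~\ref{sec:main} gives the main theorems and compares them with existing methods. Section~\ref{sec:detail} sets out the lemmas behind them. Section~\ref{sec:curved} treats simultaneous and curved structures, and we close with a discussion. Proofs are in the appendix.

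\section{Notation and Definitions}\label{sec:notation}

We write $\norm{\cdot}$ for the Euclidean norm, and $\norm{\cdot}_F$, $\norm{\cdot}_{op}$, $\norm{\cdot}_*$ for the Frobenius, operator and nuclear norms. The vector $g$ is always standard Gaussian, with law $\gamma$. The image of a measure $\rho$ under a map $T$ is $T_\#\rho$, and $\nabla T$ is the Jacobian of $T$.

A \emph{penalty} is a proper, lower semicontinuous convex function with values in $(-\infty,\infty]$. Its proximal map is
\[
\prox_f(y)=\arg\min_x \tfrac12\norm{y-x}^2+f(x),
\]
so that $\prox_f(x+u)=x$ exactly when $u\in\partial f(x)$. Let $\cP$ be the set of all proximal maps. An estimator $D:\R^n\to\R^n$ is \emph{nonexpansive} if it is $1$-Lipschitz.

\begin{definition}
The risk of an estimator $D$ at $\mu$, and the complexity of a penalty $f$ at $\beta$, are
\[
\cR_\sigma(D,\mu)=\E\norm{D(\mu+\sigma g)-\mu}^2,\qquad
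\delta_f(\beta)=\E\dist^2\bigl(g,\partial f(\beta)\bigr),
\]
with $\delta_f(\beta)=\infty$ if $\partial f(\beta)$ is empty. We write $\cR$ for $\cR_1$. Numbers $L_m$, indexed by a finite or countable set, are \emph{code lengths} if $\sum_m e^{-L_m}\le1$.
\end{definition}

Prior probabilities $\pi_m$ give code lengths $\log(1/\pi_m)$. The quantity $\delta_f$ governs recovery from Gaussian measurements \citep{crpw,toh}. It also bounds the risk. If $u\in\partial f(\beta)$ then $\prox_{\sigma f}(\beta+\sigma u)=\beta$, and so
\begin{equation}\label{eq:riskdelta}
\cR_\sigma(\prox_{\sigma f},\beta)\le\sigma^2\delta_f(\beta).
\end{equation}

\subsection{Results from the literature}

Besides Gaussian concentration, the Gaussian Poincar\'e inequality and Stein's identity, the main theorem uses three published facts.

\medskip\noindent\textbf{Fact M} \citep{moreau}. A map belongs to $\cP$ if and only if it is nonexpansive and is the gradient of a convex function. If $T\in\cP$ then $I-T\in\cP$. In particular $\cP$ is convex, and closed under locally uniform limits.

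\medskip\noindent\textbf{Fact C} \citep{brenier,caffarelli}. Let $\rho$ be a probability measure on $\R^n$ with finite second moment and density $e^{-V}$, where $V$ is smooth and $\nabla^2V\preceq I$. There is a gradient $T$ of a convex function with $T_\#\rho=\gamma$, and $T$ is nonexpansive. It is a $C^1$ diffeomorphism, so $0\prec\nabla T\preceq I$. See \citet{chewi} for this form of the contraction theorem, and \citet{cf} for the regularity.

\medskip\noindent\textbf{Fact F} \citep{fiedler}. If $A$ and $B$ are positive semidefinite, with eigenvalues $a_i$ and $b_i$ both in decreasing order, then $\det(A+B)\ge\prod_i(a_i+b_i)$.

\section{Main results}\label{sec:main}

We begin with the estimation of a mean vector.

\begin{theorem}\label{thm:main}
Let $\sigma>0$. Let $D_m:\R^n\to\R^n$ be finitely or countably many nonexpansive estimators, with code lengths $L_m$. There is a penalty $f$, depending only on $\sigma$ and on the family $(D_m,L_m)$, such that for every $\mu\in\R^n$,
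\[
\cR_\sigma(\prox_f,\mu)\le4\min_m\left\{\cR_\sigma(D_m,\mu)+\sigma^2L_m\right\}.
\]
\end{theorem}

The right-hand side contains the actual risks of the competitors, and not upper bounds on them. There is no condition on $\mu$, no dependence on $n$ and no remainder. A family with one member and $L_1=0$ shows that every nonexpansive estimator is matched, within a factor of four at every $\mu$, by a convex penalised one. Since the error of $\prox_f$ is a $1$-Lipschitz function of the data, its norm exceeds the square root of the risk by more than $\sigma\sqrt{2t}$ with probability at most $e^{-t}$ \citep{bt}.

For regression the theorem gives the following.

\begin{corollary}\label{cor:reg}
Let $X$ be any design and let $\sigma>0$. Let $P_m$ be countably many penalties on $\R^p$ with code lengths $L_m$, for each of which \eqref{eq:pls} has a solution $\hbeta_m$ for every $Y$. There is a penalty $P$, depending on $X$, $\sigma$ and the family, whose solutions $\hbeta$ satisfy
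\[
\E\norm{X(\hbeta-\beta)}^2\le4\min_m\left\{\E\norm{X(\hbeta_m-\beta)}^2+\sigma^2L_m\right\}
\quad\text{for every }\beta\in\R^p.
\]
\end{corollary}

The same penalty competes with rules that choose the index after seeing the data.

\begin{corollary}\label{cor:adapt}
Let $f$ be the penalty of Theorem~\ref{thm:main}, and let $Y=\mu+\sigma g$. For every $\mu$ and every measurable choice of index $\hm=\hm(Y)$,
\[
\cR_\sigma(\prox_f,\mu)\le8\,\E\norm{D_{\hm}(Y)-\mu}^2+20\,\sigma^2\left(\E L_{\hm}+1\right).
\]
The corresponding statement holds for the prediction errors in Corollary~\ref{cor:reg}.
\end{corollary}

Letting $\sigma$ tend to zero gives a version that involves neither a noise level nor a design.

\begin{theorem}\label{thm:delta}
Let $f_m$ be countably many penalties on $\R^p$, with code lengths $L_m$. There is a penalty $F$ such that for every $\beta\in\R^p$,
\[
\delta_F(\beta)\le4\inf_m\left\{\delta_{f_m}(\beta)+L_m\right\}.
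\]
\end{theorem}

A standard argument turns this into a recovery guarantee. It holds for each fixed signal, and is not uniform over signals.

\begin{corollary}\label{cor:gauss}
Let $F$ be as in Theorem~\ref{thm:delta}, and fix $\beta$. Let $X\in\R^{n\times p}$ have independent standard normal entries, and let $\norm{Y-X\beta}\le\eta$. Suppose that $t>0$ and
\[
\kappa=\sqrt{n-1}-2\inf_m\sqrt{\delta_{f_m}(\beta)+L_m}-t>0 .
\]
With probability at least $1-e^{-t^2/2}$, every minimiser $\hbeta$ of $F(b)$ subject to $\norm{Y-Xb}\le\eta$ has $\Vert\hbeta-\beta\Vert\le2\eta/\kappa$. On the same event, if $\eta=0$ then $\beta$ is the unique minimiser.
\end{corollary}

\subsection{Comparison to the Lasso and the Group Lasso}

Take the penalties $\sigma2^i\norm{b}_1+\sigma2^j\sum_G\norm{b_G}$, for all integers $i$ and $j$. As $\sum_{i\in\mathbb Z}(1+|i|)^{-2}<3$, we may use
\[
L_{ij}=2\log3+2\log(1+|i|)+2\log(1+|j|).
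\]
Corollary~\ref{cor:reg} then replaces the whole two-dimensional grid by one penalty, at a price that is doubly logarithmic in the tuning parameters. The Lasso, the Group Lasso and the overlapping Group Lasso, for any countable list of candidate groupings, can be added to the same family. No restricted eigenvalue condition is needed.

This does not conflict with known lower bounds. Those of \citet{zwj} concern penalties that are sums over coordinates, which ours need not be. The gaps between convex and Bayes-optimal estimation found by \citet{celentano} are compatible with the factor of four and the code length.

\subsection{Comparison to the Adaptive and Co-adaptive Lasso}

Let there be $q$ groups, which may overlap. The last stage of a co-adaptive procedure uses a penalty $\sum_jw_j|b_j|$ with $w_j=\min_{G\ni j}w_G$. Suppose that the group weights are rounded to the form $w_G=\sigma2^{i_G}$, with $i_G\in\mathbb Z\cup\{\infty\}$. If $k$ of them are finite, put
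\[
L(w)=\log2+k\log\frac{6eq}{k}+2\sum_{G:\,i_G<\infty}\log(1+|i_G|),
\]
where the middle term is zero for $k=0$. These are code lengths, because $\binom qk\le(eq/k)^k$.

By Corollary~\ref{cor:adapt}, one fixed penalty has risk at most eight times that of the reweighted estimator, plus $20\sigma^2(\E L(w)+1)$. This holds however the weights were computed, and however many stages were used. The additive term depends on the number of retained groups, and not on their sizes. Singleton groups give the Adaptive Lasso.

Thus, apart from a constant factor, all that reweighting with rounded weights can save is the cost of describing those weights. The next result shows that it can save this. We take $\sigma=1$ and write $e_j$ for the coordinate vectors.

\begin{proposition}\label{prop:lower}
Let $\Theta_a=\{\pm ae_j:1\le j\le n\}$.
\begin{enumerate}
\item[(a)] For all sufficiently large $n$ and all $a\ge2n$, every nonexpansive $D$ has
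\[
\max_{\mu\in\Theta_a}\cR(D,\mu)\ge\tfrac1{10}\log n.
\]
\item[(b)] Fix $n$ and $\epsilon>0$, and let $a\to\infty$. Selecting the largest coordinate in absolute value and refitting it has maximum risk on $\Theta_a$ tending to $1$. There are also $(1+\epsilon)$-Lipschitz estimators whose maximum risk on $\Theta_a$ tends to $0$.
\end{enumerate}
\end{proposition}

The $n$ coordinate projections have code length $\log n$, and one of them has risk $1$ at each point of $\Theta_a$. So the code length cannot be removed from Theorem~\ref{thm:main} or Corollary~\ref{cor:adapt}, however strong the signal. This explains the kind of gain that \citet{fang} obtains for strong groups, where the logarithm of the number of groups disappears from the rate: no choice of convex penalty can remove that logarithm in general. Part (b) also shows that Theorem~\ref{thm:main} fails, with any constant in place of four, for $(1+\epsilon)$-Lipschitz competitors.

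\section{Detailed properties}\label{sec:detail}

In this section $\sigma=1$, and $\Delta(\mu)=\min_m\{\cR(D_m,\mu)+L_m\}$. The minimum is attained, because only finitely many code lengths lie below any given level. The proof of Theorem~\ref{thm:main} has two parts. We first regularise the competitors, and then compare them with a transport estimator under an arbitrary prior.

\subsection{Regularising a competitor}

The comparison will involve the Jacobian of the competitor, whose size is not controlled by its risk. Averaging over added noise controls the Jacobian, but may ruin the risk, as it does for soft thresholding at a sparse mean. The remedy is to raise the amount of shrinkage first. For a proximal map this means rescaling the penalty, and the resolvent identity \citep{bauschke} suggests how to do so in general.

\begin{lemma}\label{lem:smooth}
For every nonexpansive $D$ there is a smooth nonexpansive $\tD$ such that, for every $\mu$,
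\[
\cR(\tD,\mu)+3\,\E\Vert\nabla\tD(\mu+g)\Vert_F^2\le4\,\cR(D,\mu).
\]
\end{lemma}

\subsection{The transport estimator}

An estimator $D$ of $\mu$ gives an estimator $T=I-D$ of the noise. Its risk is tied to how nearly Gaussian that estimated noise is. For an $n\times n$ matrix with positive determinant, write
\[
\Phi(M)=\tr M-n-\log\det M,
\]
and let $\Ent$ denote differential entropy.

\begin{lemma}\label{lem:entropy}
Let $\mu$ have a finitely supported law $\nu$, independently of $g$, and let $Y=\mu+g$ have law $\rho$. Let $T=I-D$ be Lipschitz, $C^1$ and injective, with $\det\nabla T>0$. Then
\[
\KL(T_\#\rho\,\Vert\,\gamma)=\tfrac12\E\norm{D(Y)-\mu}^2+\E\,\Phi(\nabla T(Y))-\Ent(\rho)+\Ent(\gamma).
\]
\end{lemma}

The term $\Phi$ can be arbitrarily large, since it records all the compression that the map performs. The next lemma says that averaging with a competitor increases it by an amount that depends only on the competitor.

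\begin{lemma}\label{lem:matrix}
Let $A$ be symmetric with $0\prec A\preceq I$, and let $J$ be any matrix with $\norm J_{op}\le1$. Then $M=\frac12(A+I-J)$ has positive determinant, and
\[
\Phi(M)\le\Phi(A)+(\log2)\norm J_F^2.
\]
\end{lemma}

Now let $T$ transport $\rho$ to $\gamma$. On the part of the prior where competitor $m$ is best, the image of the data under $T$ is nearly Gaussian, with relative entropy at most the logarithm of the inverse mass of that part. If the competitor had much smaller risk there, averaging with it would make the relative entropy negative. This gives the Bayesian form of the theorem.

\begin{lemma}\label{lem:bayes}
For every finitely supported probability measure $\nu$ there is $D_\nu\in\cP$ with
\[
\int\cR(D_\nu,\mu)\,d\nu(\mu)\le4\int\Delta(\mu)\,d\nu(\mu).
\]
\end{lemma}

Since $\cP$ is convex and the risk is convex in the estimator, a minimax argument removes the prior.

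\section{Simultaneous and curved structures}\label{sec:curved}

Theorem~\ref{thm:delta} needs only a good penalty for each piece of a model, and the pieces need not be linear. In this section a bound on $\delta_F$ should be read through Corollary~\ref{cor:gauss}: a constant multiple of that many Gaussian measurements suffices for exact recovery of a given signal.

\subsection{Group sparsity together with low rank}

Treat the rows and the columns of a coefficient matrix as groups, and suppose also that its rank is small.

\begin{corollary}\label{cor:lowrank}
There is a penalty $F$ on $\R^{p_1\times p_2}$ with the following property. Every matrix $B$ of rank $r\ge1$, with $k_1$ non-zero rows and $k_2$ non-zero columns, has
\[
\delta_F(B)\le36\,r(k_1+k_2)+4\sum_{i=1}^2k_i\log\frac{2ep_i}{k_i}.
\]
\end{corollary}

One penalty serves for all $r$, $k_1$ and $k_2$. For $p_1=p_2=p$ and $k_1=k_2=k$, the order is $rk+k\log(ep/k)$, which is the order that \citet{oymak} obtain for non-convex programmes. They show that combinations of the usual norms can need order $\min(k^2,rp)$. \citet{richard} constructed a joint norm and bounded its complexity at rank-one matrices, in terms of how evenly the factors are spread. Corollary~\ref{cor:lowrank} holds for every rank and places no condition on the entries.

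\subsection{Penalties with large subdifferentials}

A penalty may fail only because its subdifferentials, although large, lie far from the origin. Subtracting a linear function corrects this near any one signal, and Theorem~\ref{thm:delta} merges the corrections.

\begin{proposition}\label{prop:tilt}
Let $h$ be a penalty on $\R^p$ and let $\Theta\subset\R^p$. Suppose that for each $\beta\in\Theta$ there are a vector $a(\beta)$ and a subspace $V_\beta$ of dimension at most $s$ such that
\[
a(\beta)+\{w\in V_\beta^\perp:\norm w\le1\}\subset\partial h(\beta).
\]
Suppose also that the vectors $a(\beta)$ are covered by $N$ balls of radius $p^{-1/2}$. Then there is a penalty $F$ with $\delta_F(\beta)\le8s+16+4\log N$ for every $\beta\in\Theta$.
\end{proposition}

\begin{corollary}\label{cor:curved}
\begin{enumerate}
\item[(a)] Let $\Theta\subset\R^p$ be a compact smooth manifold without boundary, of dimension $s$ and reach at least $\tau>0$. If $\Theta$ is covered by $N$ balls of radius $\tau/\sqrt p$, there is a penalty $F$ with $\delta_F\le8s+16+4\log N$ on $\Theta$.
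\item[(b)] Let $K\ge2$, $d\ge2$ and $1\le r\le d$. There is a penalty $F$ on $(\R^d)^{\otimes K}$ such that every tensor $B$ whose $K$ unfoldings have rank at most $r$ satisfies
\[
\delta_F(B)\le C\,(r^K+Kdr)\log(d^K),
\]
where $C$ is a universal constant.
\end{enumerate}
\end{corollary}

Part (a) gives recovery by a convex programme from a number of measurements of the kind that \citet{baraniuk} require to embed a manifold. For tensors, \citet{mu} show that the sum of the nuclear norms of the unfoldings can need order $rd^{K-1}$ measurements. Their improved convex method uses $r^{\lfloor K/2\rfloor}d^{\lceil K/2\rceil}$, and their non-convex one $r^K+Kdr$. Part (b) reaches the non-convex order up to the logarithm of the ambient dimension. The first two of those methods run in polynomial time, which we do not claim for ours.

\section{Discussion}

Under Gaussian noise, and up to a factor of four in risk, convex penalisation can do what nonexpansive estimators can do, and it can select among countably many of them at the usual price of a code length. Reweighting can avoid that price when the signal is strong. With weights on a countable grid, it has no other advantage in risk beyond a constant factor. The sampling gaps between convex and non-convex methods for sparse low-rank matrices come from the particular penalties used, as do those for Tucker tensors up to a logarithm.

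The main limitation is computational. Our penalties come from a compactness argument, and we do not expect them to be tractable in general, since a family may contain every subset regression. A method such as the Co-adaptive Lasso, which costs two Lasso fits, keeps its practical appeal. It would be useful to know which families admit a merged penalty that can be evaluated quickly, as the family of Lasso tunings does with SLOPE at the level of rates.

We have not tried to optimise the constant four. The proof uses the Gaussian law throughout, and we leave other noise distributions open.

\appendix
\section{Appendix: Proofs of theorems}

\subsection{Proof of Lemma~\ref{lem:smooth}}

\begin{proof}
Let $c=\sqrt2$. For $z\in\R^n$, the contraction principle gives a unique $w(z)$ with
\[
w(z)=z/c+(1-1/c)\,D(w(z)).
\]
Subtracting this equation at two points shows that $w$ is nonexpansive. Hence so is $D_c=D\circ w$. Taking $z=\mu+cg$ gives
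\[
w(z)-(\mu+g)=(1-1/c)\,(D_c(z)-\mu).
\]
Therefore $\norm{D_c(z)-\mu}\le\norm{D(\mu+g)-\mu}+(1-1/c)\norm{D_c(z)-\mu}$, that is,
\begin{equation}\label{eq:scale}
\norm{D_c(\mu+cg)-\mu}\le c\norm{D(\mu+g)-\mu}.
\end{equation}

Define $\tD(y)=\E D_c(y+\xi)$, with $\xi$ standard Gaussian. This map is smooth and nonexpansive, and does not depend on $\mu$. Fix $\mu$ and put $u(x)=D_c(\mu+cx)-\mu$. By \eqref{eq:scale}, $\E\norm{u(g)}^2\le2\cR(D,\mu)$. Let $u=\sum_{k\ge0}u_k$ be the expansion of $u$ into Hermite components of degree $k$. Mehler's formula gives
\[
\tD(\mu+x)-\mu=\E\,u\bigl((x+\xi)/\sqrt2\bigr)=\sum_k2^{-k/2}u_k(x).
\]
The components are orthogonal, as are their Jacobians, and $\E\norm{\nabla u_k(g)}_F^2=k\,\E\norm{u_k(g)}^2$. The left-hand side of the lemma is therefore
\[
\sum_k(1+3k)2^{-k}\,\E\norm{u_k(g)}^2\le2\,\E\norm{u(g)}^2\le4\,\cR(D,\mu).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:entropy}}

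\begin{proof}
The density of $T_\#\rho$ at $T(y)$ is $\rho(y)/\det\nabla T(y)$. Hence
\[
\KL(T_\#\rho\,\Vert\,\gamma)=-\Ent(\rho)-\E\log\det\nabla T(Y)+\tfrac12\E\norm{T(Y)}^2+\tfrac n2\log2\pi .
\]
Here $\Ent(\rho)$ and $\E\norm{T(Y)}^2$ are finite, and $\log\det\nabla T$ is bounded above, so the right-hand side is well defined. Now $T(Y)-g=\mu-D(Y)$. Stein's identity, applied conditionally on $\mu$, gives $\E\ip g{T(Y)-g}=\E\tr\nabla T(Y)-n$. Thus
\[
\tfrac12\E\norm{T(Y)}^2=\tfrac n2+\E\tr\nabla T(Y)-n+\tfrac12\E\norm{D(Y)-\mu}^2.
\]
Substitute this and use $\Ent(\gamma)=\frac n2\log2\pi+\frac n2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:matrix}}

\begin{proof}
Let $B=I-\frac12(J+J')$, so that $0\preceq B\preceq2I$. The symmetric part of $M$ is $M_0=\frac12(A+B)\succ0$. We can write $M=M_0^{1/2}(I+W)M_0^{1/2}$ with $W$ skew-symmetric. As $\det(I+W)\ge1$, we have $\det M\ge\det M_0>0$. The traces of $M$ and $M_0$ agree, so $\Phi(M)\le\Phi(M_0)$.

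Let $\varphi(x)=x-1-\log x$, and let $a_i\in(0,1]$ and $b_i\in[0,2]$ be the ordered eigenvalues of $A$ and $B$. By Fact F, $\Phi(M_0)\le\sum_i\varphi((a_i+b_i)/2)$. Also $\Phi(A)=\sum_i\varphi(a_i)$ and $\sum_i(1-b_i)^2\le\norm J_F^2$. So it is enough to show that
\[
\varphi\bigl((a+b)/2\bigr)\le\varphi(a)+(\log2)(1-b)^2\qquad\text{for }a\in(0,1],\ b\in[0,2].
\]
Put $x=(a+b)/2$. If $a\le x\le1$, this holds because $\varphi$ decreases on $(0,1]$. If $x>1$, then $\varphi(x)\le(x-1)^2/2\le(b-1)^2/8$, and $\varphi(a)\geq0$.

In the remaining case $b<a$. Write $b=(1-s)a$ with $0<s\le1$. Then $1-b=1-a+sa$ is at least $s$, and at least $1-a$. The power series of the logarithm gives $-\log(1-s/2)\le s/2+(\log2-\frac12)s^2$. Hence
\[
\varphi(x)-\varphi(a)=-\frac{sa}2-\log\Bigl(1-\frac s2\Bigr)\le\frac{s(1-a)}2+\Bigl(\log2-\frac12\Bigr)s^2\le(\log2)(1-b)^2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bayes}}

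\begin{proof}
Let $\rho=\nu*\gamma$. Its density is smooth and positive, and
\[
-\nabla^2\log\rho(y)=I-\mathrm{Cov}(\mu\mid Y=y)\preceq I.
\]
Let $T$ be the map of Fact C, and put $D_\nu=I-T$. By Fact M, $D_\nu\in\cP$.

Assign each atom $\mu$ of $\nu$ to an index that attains $\Delta(\mu)$. This gives a finite decomposition $\nu=\sum_m\omega_m\nu_m$, with $\omega_m>0$ and each $\nu_m$ a probability measure. Put $\rho_m=\nu_m*\gamma$, and write $\E_m$ for expectation with $\mu\sim\nu_m$ and $Y=\mu+g$. Since $\omega_m\rho_m\le\rho$, we have $\omega_mT_\#\rho_m\le\gamma$. Therefore
\begin{equation}\label{eq:klsmall}
\KL(T_\#\rho_m\,\Vert\,\gamma)\le\log(1/\omega_m).
\end{equation}
By Lemma~\ref{lem:entropy}, it follows that $\E_m\Phi(\nabla T(Y))$ is finite.

Let $\tD_m$ be the estimator that Lemma~\ref{lem:smooth} gives for $D_m$, and define
\[
T_m=\tfrac12\bigl(T+I-\tD_m\bigr)=I-\tfrac12\bigl(D_\nu+\tD_m\bigr).
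\]
This map is Lipschitz and $C^1$. For $y\ne y'$ we have $\ip{T(y)-T(y')}{y-y'}>0$, because $\nabla T\succ0$. The same inner product for $I-\tD_m$ is non-negative, because $\tD_m$ is nonexpansive. So $T_m$ is injective. By Lemma~\ref{lem:matrix}, its Jacobian has positive determinant and
\[
\Phi(\nabla T_m)\le\Phi(\nabla T)+(\log2)\Vert\nabla\tD_m\Vert_F^2 .
\]

Write $r_m=\E_m\norm{D_\nu(Y)-\mu}^2$ and $\tilde r_m=\E_m\Vert\tD_m(Y)-\mu\Vert^2$. By convexity, the estimator $I-T_m$ has mean squared error at most $(r_m+\tilde r_m)/2$ under $\E_m$. Apply Lemma~\ref{lem:entropy}, with the prior $\nu_m$, to $T_m$ and to $T$, and subtract. The entropies cancel, leaving
\[
0\le\KL\bigl((T_m)_\#\rho_m\,\Vert\,\gamma\bigr)\le\KL(T_\#\rho_m\,\Vert\,\gamma)+\frac{\tilde r_m-r_m}4+(\log2)\,\E_m\Vert\nabla\tD_m(Y)\Vert_F^2 .
\]
Now use \eqref{eq:klsmall}, the inequality $4\log2<3$, and Lemma~\ref{lem:smooth}:
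\[
r_m\le4\log(1/\omega_m)+4\int\cR(D_m,\mu)\,d\nu_m(\mu).
\]
Multiply by $\omega_m$ and sum. By Jensen's inequality,
\[
\sum_m\omega_m\log\frac{e^{-L_m}}{\omega_m}\le\log\sum_me^{-L_m}\le0,
\]
so $\sum_m\omega_m\log(1/\omega_m)\le\sum_m\omega_mL_m$. This gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We may take $\sigma=1$. For general $\sigma$, apply that case to the maps $y\mapsto D_m(\sigma y)/\sigma$, and replace the resulting $f$ by $\sigma^2f(\cdot/\sigma)$.

Give $\cP$ the topology of locally uniform convergence. For every $\mu$ and $x\geq0$, the set $\{D\in\cP:\cR(D,\mu)\le x\}$ is compact. Indeed, its members are nonexpansive and satisfy $\norm{D(\mu)-\mu}\le\sqrt x+\sqrt n$, so the Arzel\`a--Ascoli theorem applies. The set is closed by Fact M and Fatou's lemma.

Fix points $\mu_1,\ldots,\mu_N$, and let
\[
U=\{x\in\R^N:\text{some }D\in\cP\text{ has }\cR(D,\mu_i)\le x_i\text{ for all }i\}.
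\]
This set is non-empty, and it is closed by the compactness just shown. It is convex, since $\cP$ is convex and the risk is convex in $D$. Suppose that $x^*=(4\Delta(\mu_i))_i$ is not in $U$. Then some non-zero vector $\nu$ has $\ip\nu{x^*}<\inf_{x\in U}\ip\nu x$. Increasing a coordinate keeps a point in $U$, so $\nu$ has non-negative entries. Normalised to a probability measure on the $\mu_i$, it contradicts Lemma~\ref{lem:bayes}. Hence $x^*\in U$.

The compact sets $\{D\in\cP:\cR(D,\mu)\le4\Delta(\mu)\}$, for $\mu\in\R^n$, therefore have the finite intersection property. Any element of their common intersection is $\prox_f$ for a penalty $f$ as required.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:reg} and Corollary~\ref{cor:adapt}}

\begin{proof}
Let $b$ and $b'$ solve \eqref{eq:pls} with penalty $P_m$, for data $Y$ and $Y'$. Optimality gives $\ip{Y-Xb}{X(b'-b)}\le P_m(b')-P_m(b)$. Adding the same inequality with the roles exchanged gives
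\[
\norm{X(b-b')}^2\le\ip{Y-Y'}{X(b-b')}.
\]
So $X\hbeta_m$ is unique, and is a nonexpansive function of the projection of $Y$ onto the column space of $X$. Apply Theorem~\ref{thm:main} in that space, and put $P(b)=f(Xb)$. The fitted value for $P$ is $\prox_f$ of the projected data. This proves Corollary~\ref{cor:reg}.

For Corollary~\ref{cor:adapt}, let $\ell_m=\norm{D_m(Y)-\mu}$ and $a_m=\E\ell_m$. Each $\ell_m$ is a $\sigma$-Lipschitz function of $g$. The Poincar\'e inequality gives $\cR_\sigma(D_m,\mu)\le a_m^2+\sigma^2$. Put
\[
Z=\sup_m\left\{\frac{(a_m-\ell_m)_+^2}{2\sigma^2}-L_m\right\}.
\]
Concentration and a union bound give $\mathbb P(Z>t)\le\sum_me^{-L_m-t}\le e^{-t}$ for $t\ge0$, so $\E Z_+\le1$. For every $m$ we have $a_m^2\le2\ell_m^2+4\sigma^2(L_m+Z_+)$. Hence, for every outcome,
\[
\min_m\left\{\cR_\sigma(D_m,\mu)+\sigma^2L_m\right\}\le2\ell_{\hm}^2+5\sigma^2L_{\hm}+4\sigma^2Z_++\sigma^2.
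\]
Take expectations and apply Theorem~\ref{thm:main}. The argument is unchanged for regression.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:delta} and Corollary~\ref{cor:gauss}}

\begin{proof}
Let $\Lambda(\beta)=\inf_m\{\delta_{f_m}(\beta)+L_m\}$. A penalty has a subgradient somewhere, so $\Lambda(\beta_0)<\infty$ for some $\beta_0$. For $0<\sigma\le1$, apply Theorem~\ref{thm:main} to the maps $\prox_{\sigma f_m}$, and call the resulting penalty $\sigma F_\sigma$. Put
\[
v_\sigma(\beta,g)=\frac{\prox_{\sigma F_\sigma}(\beta+\sigma g)-\beta}\sigma .
\]
By \eqref{eq:riskdelta}, $\E\norm{v_\sigma(\beta,g)}^2\le4\Lambda(\beta)$. The optimality condition for the proximal map is $g-v_\sigma\in\partial F_\sigma(\beta+\sigma v_\sigma)$. Equivalently,
\begin{equation}\label{eq:graph}
\prox_{F_\sigma}(\beta+\sigma v_\sigma+g-v_\sigma)=\beta+\sigma v_\sigma .
\end{equation}

For each $\sigma$, some value of $g$ has $\norm g^2+\norm{v_\sigma(\beta_0,g)}^2\le p+4\Lambda(\beta_0)$. By \eqref{eq:graph}, the graphs of the nonexpansive maps $\prox_{F_\sigma}$ therefore all meet one bounded set. Along some sequence $\sigma_k\to0$ these maps converge locally uniformly, and by Fact M the limit is $\prox_F$ for a penalty $F$.

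Fix $\beta$ and $g$ for which $\liminf_k\norm{v_{\sigma_k}(\beta,g)}$ is finite. Along a subsequence, $v_{\sigma_k}$ converges to a vector $v$ whose norm is this lower limit. Passing to the limit in \eqref{eq:graph} gives $\prox_F(\beta+g-v)=\beta$, so $g-v\in\partial F(\beta)$. Thus for all $\beta$ and $g$,
\[
\dist(g,\partial F(\beta))\le\liminf_k\norm{v_{\sigma_k}(\beta,g)}.
\]
Fatou's lemma now gives $\delta_F(\beta)\le4\Lambda(\beta)$.

For the corollary we follow \citet{crpw}. Let $\Omega$ be the set of unit vectors $v$ with $\ip uv\le0$ for all $u\in\partial F(\beta)$. Any $b$ with $F(b)\le F(\beta)$ is either $\beta$ or has $(b-\beta)/\norm{b-\beta}\in\Omega$, so we may assume that $\Omega$ is non-empty. For $v\in\Omega$ we have $\ip gv\le\dist(g,\partial F(\beta))$. Hence $w=\E\sup_{v\in\Omega}\ip gv\le2\sqrt{\Lambda(\beta)}$. The theorem of \citet{gordon} states that
\[
\inf_{v\in\Omega}\norm{Xv}\ge\sqrt{n-1}-w-t
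\]
with probability at least $1-e^{-t^2/2}$. On this event, any feasible $b$ with $F(b)\le F(\beta)$ has $\kappa\norm{b-\beta}\le\norm{X(b-\beta)}\le2\eta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
(a) Let $r$ be the maximum risk. Let $v$ be uniform on $\{\pm e_j\}$, and let $v$, $g$, $g'$ be independent, with $g'$ standard Gaussian. Let $v'$ be the signed coordinate vector that maximises $\ip g{v'}$. It is also uniform, and is independent of $v$ and $g'$. Put
\[
y=av+g,\qquad y'=av'+g',\qquad z=D(y)-av,\qquad z'=D(y')-av'.
\]
As $D$ is nonexpansive, $\ip{(y-D(y))-(y'-D(y'))}{y-y'}\ge0$. That is,
\[
\ip{(g-g')-(z-z')}{a(v-v')+(g-g')}\ge0.
\]
We have $\E\ip{g-g'}{v-v'}=-\E\norm g_\infty$ and $\E\norm{z-z'}^2\le4r$. Also $\E\norm{v-v'}^2=2$ and $\E\norm{g-g'}^2=2n$. Taking expectations and using the Cauchy--Schwarz inequality gives
\[
a\,\E\norm g_\infty\le2\sqrt{2r}\,(a+\sqrt n)+2n .
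\]
For $a\ge2n$ it follows that $3\sqrt{2r}\ge\E\norm g_\infty-1$. Since $\E\norm g_\infty\sim\sqrt{2\log n}$, we obtain $r\ge(\frac19-o(1))\log n$.

(b) The largest coordinate is the correct one when $\norm g_\infty<a/2$, and the squared error is then $g_j^2$. The complementary event contributes $o(1)$ to the risk.

For the second estimator let $b=\epsilon a/(2+2\epsilon)$, and apply the map
\[
t\mapsto\mathrm{sign}(t)\min\{a,(1+\epsilon)(|t|-b)_+\}
\]
to each coordinate. This is $(1+\epsilon)$-Lipschitz. It equals $0$ for $|t|\le b$ and $a\,\mathrm{sign}(t)$ for $|t|\ge a-b$, so the estimate is exact when $\norm g_\infty\le b$. The risk is at most $4a^2n\cdot2ne^{-b^2/2}$, which tends to $0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:lowrank}}

\begin{proof}
For non-empty sets $S_1$ of $k_1$ rows and $S_2$ of $k_2$ columns, put $\lambda=2(\sqrt{k_1}+\sqrt{k_2})$. Let $f_{S_1,S_2}(B)=\lambda\norm B_*$ if $B$ vanishes outside $S_1\times S_2$, and $\infty$ otherwise. The numbers $\sum_ik_i\log(2ep_i/k_i)$ are code lengths, since $\binom{p_i}{k_i}\le(ep_i/k_i)^{k_i}$.

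Let $B$ have non-zero rows $S_1$, non-zero columns $S_2$ and rank $r$. Let $U\Sigma V'$ be the compact singular value decomposition of that submatrix. Subgradients of $f_{S_1,S_2}$ at $B$ are unrestricted outside the submatrix. Inside it they are the matrices $\lambda UV'+W$ with $U'W=0$, $WV=0$ and $\norm W_{op}\le\lambda$. The linear constraints on $W$ have codimension $r(k_1+k_2-r)$. With $k=\min(k_1,k_2)$ and $G$ a $k_1\times k_2$ standard Gaussian matrix, it follows that
\[
\delta_{f_{S_1,S_2}}(B)\le r(k_1+k_2-r)+\lambda^2r+k\,\E(\norm G_{op}-\lambda)_+^2 .
\]
The standard bound $\mathbb P(\norm G_{op}>\lambda/2+t)\le e^{-t^2/2}$ shows that the last term is at most $2ke^{-\lambda^2/8}\le2ke^{-2k}\le1$. Since $\lambda^2\le8(k_1+k_2)$, the total is at most $9r(k_1+k_2)$. Apply Theorem~\ref{thm:delta}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tilt} and Corollary~\ref{cor:curved}}

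\begin{proof}
For each centre $c$ of the covering let $f_c=\sqrt p\,(h-\ip c\cdot)$, with code length $\log N$. Given $\beta\in\Theta$, choose $c$ within $p^{-1/2}$ of $a(\beta)$. Then $\partial f_c(\beta)$ contains the ball of radius $\sqrt p$ in $V_\beta^\perp$, translated by a vector of norm at most $1$. Hence
\[
\delta_{f_c}(\beta)\le2+2\left\{s+\E(\norm g-\sqrt p)_+^2\right\}\le2s+4,
\]
as $\E\norm g\le\sqrt p$ and $\mathrm{Var}\norm g\le1$. Theorem~\ref{thm:delta} gives the proposition.

For part (a) of the corollary, let $V_\beta$ be the tangent space. By \citet[Theorem 4.18]{federer}, $\ip w{\beta'-\beta}\le\norm{\beta'-\beta}^2/(2\tau)$ whenever $\beta,\beta'\in\Theta$ and $w\in V_\beta^\perp$ has $\norm w\le1$. Let $h$ be the supremum, over all such $\beta$ and $w$, of the affine functions
\[
x\mapsto\frac{\norm\beta^2}{2\tau}+\ip{\beta/\tau+w}{x-\beta}.
\]
On $\Theta$, each of them is at most $\norm x^2/(2\tau)$, with equality at $x=\beta$. So $\beta/\tau+w\in\partial h(\beta)$, and the proposition applies with $a(\beta)=\beta/\tau$.

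For part (b), let $h$ be the sum of the nuclear norms of the $K$ unfoldings. Let $\cU_i$ and $\cV_i$ be the column and row spaces of the $i$th unfolding of $B$, so that $\cV_i\subset\bigotimes_{j\ne i}\cU_j$. The subdifferential of the $i$th nuclear norm contains $E_i$ plus the Euclidean unit ball of $\mathcal N_i=\cU_i^\perp\otimes\cV_i^\perp$. Here $E_i\in\bigotimes_j\cU_j$ is the product of the two matrices of singular vectors, and $\norm{E_i}\le\sqrt r$. Put
\[
a(B)=\sum_iE_i,\qquad V_B=\bigotimes_j\cU_j\ \oplus\ \bigoplus_i\bigl(\cU_i^\perp\otimes\cV_i\bigr),
\]
so that $\dim V_B\le s=r^K+Kdr$.

Split the tensor space into $2^K$ orthogonal pieces, by taking $\cU_j$ or $\cU_j^\perp$ in each mode. The piece with no complemented mode lies in $V_B$. If only mode $i$ is complemented, the part of the piece orthogonal to $V_B$ lies in $\mathcal N_i$. If mode $i$ and some other mode are complemented, the whole piece lies in $\mathcal N_i$. So every $w\in V_B^\perp$ is an orthogonal sum $\sum_iw_i$ with $w_i\in\mathcal N_i$. If $\norm w\le1$ then each $\norm{w_i}\le1$, and hence $a(B)+w\in\partial h(B)$.

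It remains to cover the vectors $a(B)$. Each is the image of a core in $(\R^r)^{\otimes K}$, of norm at most $K\sqrt r$, under $K$ matrices of size $d\times r$ and operator norm at most $1$. Take nets of relative precision $\epsilon$ inside these $K+1$ balls. The volumetric bound gives at most $(3/\epsilon)^s$ combinations, and they approximate $a(B)$ to within $(K+1)K\sqrt r\,\epsilon$. This equals $d^{-K/2}$ for a value of $\epsilon$ with $\log(3/\epsilon)=O(K\log d)$. The proposition, with $p=d^K$, completes the proof.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Baraniuk and Wakin(2009)]{baraniuk} Baraniuk, R. and Wakin, M. (2009). Random projections of smooth manifolds. \emph{Found. Comput. Math.}, 9.
\bibitem[Bauschke and Combettes(2017)]{bauschke} Bauschke, H. and Combettes, P. (2017). \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer.
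\bibitem[Bellec et al.(2018)]{blt} Bellec, P., Lecu\'e, G. and Tsybakov, A. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.}, 46.
\bibitem[Bellec and Tsybakov(2016)]{bt} Bellec, P. and Tsybakov, A. (2016). Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.
\bibitem[Bellec and Zhang(2021)]{bz} Bellec, P. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.}, 49.
\bibitem[Bogdan et al.(2015)]{bogdan} Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Cand\`es, E. (2015). SLOPE: adaptive variable selection via convex optimization. \emph{Ann. Appl. Stat.}, 9.
\bibitem[Brenier(1991)]{brenier} Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44.
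\bibitem[Caffarelli(2000)]{caffarelli} Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214.
\bibitem[Celentano and Montanari(2022)]{celentano} Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.}, 50.
\bibitem[Chandrasekaran et al.(2012)]{crpw} Chandrasekaran, V., Recht, B., Parrilo, P. and Willsky, A. (2012). The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 12.
\bibitem[Chewi and Pooladian(2023)]{chewi} Chewi, S. and Pooladian, A.-A. (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{C. R. Math.}, 361.
\bibitem[Cordero-Erausquin(2002)]{cordero} Cordero-Erausquin, D. (2002). Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.}, 161.
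\bibitem[Cordero-Erausquin and Figalli(2019)]{cf} Cordero-Erausquin, D. and Figalli, A. (2019). Regularity of monotone transport maps between unbounded domains. \emph{Discrete Contin. Dyn. Syst.}, 39.
\bibitem[Dalalyan and Salmon(2012)]{dalalyan} Dalalyan, A. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. \emph{Ann. Statist.}, 40.
\bibitem[Fang(2011)]{fang} Fang, Z. (2011). Sparse group selection through co-adaptive penalties. arXiv:1111.4416.
\bibitem[Federer(1959)]{federer} Federer, H. (1959). Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93.
\bibitem[Fiedler(1971)]{fiedler} Fiedler, M. (1971). Bounds for the determinant of the sum of Hermitian matrices. \emph{Proc. Amer. Math. Soc.}, 30.
\bibitem[Friedman et al.(2010)]{friedman} Friedman, J., Hastie, T. and Tibshirani, R. (2010). A note on the group lasso and a sparse group lasso. arXiv:1001.0736.
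\bibitem[Gordon(1988)]{gordon} Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}. Springer.
\bibitem[Ignatiadis and Lolas(2020)]{ignatiadis} Ignatiadis, N. and Lolas, P. (2020). $\sigma$-Ridge: group regularized ridge regression via empirical Bayes noise level cross-validation. arXiv:2010.15817.
\bibitem[Jacob et al.(2009)]{jacob} Jacob, L., Obozinski, G. and Vert, J.-P. (2009). Group lasso with overlap and graph lasso. In \emph{ICML}.
\bibitem[Leung and Barron(2006)]{leung} Leung, G. and Barron, A. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory}, 52.
\bibitem[McCann(1997)]{mccann} McCann, R. (1997). A convexity principle for interacting gases. \emph{Adv. Math.}, 128.
\bibitem[Moreau(1965)]{moreau} Moreau, J.-J. (1965). Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93.
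\bibitem[Mu et al.(2014)]{mu} Mu, C., Huang, B., Wright, J. and Goldfarb, D. (2014). Square deal: lower bounds and improved relaxations for tensor recovery. In \emph{ICML}.
\bibitem[Oymak et al.(2015)]{oymak} Oymak, S., Jalali, A., Fazel, M., Eldar, Y. and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. \emph{IEEE Trans. Inform. Theory}, 61.
\bibitem[Richard et al.(2014)]{richard} Richard, E., Obozinski, G. and Vert, J.-P. (2014). Tight convex relaxations for sparse matrix factorization. In \emph{NIPS}.
\bibitem[Talagrand(1996)]{talagrand} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6.
\bibitem[Thrampoulidis et al.(2014)]{toh} Thrampoulidis, C., Oymak, S. and Hassibi, B. (2014). Simple error bounds for regularized noisy linear inverse problems. arXiv:1401.6578.
\bibitem[Tibshirani(1996)]{tib} Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. R. Stat. Soc. B}, 58.
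\bibitem[Traonmilin et al.(2021)]{traonmilin} Traonmilin, Y., Gribonval, R. and Vaiter, S. (2021). A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.
\bibitem[Yuan and Lin(2006)]{yuan} Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. \emph{J. R. Stat. Soc. B}, 68.
\bibitem[Zhang et al.(2015)]{zwj} Zhang, Y., Wainwright, M. and Jordan, M. (2015). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. arXiv:1503.03188.
\bibitem[Zou(2006)]{zou} Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.}, 101.
\end{thebibliography}

\end{document}
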